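\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{indentfirst}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\left[\!\left[\,#1\,\right]\!\right]}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfc}{\mathsf{c}}

\begin{document}

\title{Gaussian Approximation of Small Jumps for Control Systems Driven by Teugels
Martingales: the Optimal Exponent for Stable-Like L\'evy Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
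\maketitle

\begin{abstract}
We consider recursive control problems driven by the Teugels martingales of a L\'evy
process with L\'evy measure $\nu$ and an exponential moment. We ask how much the value
function changes when the jumps of size at most $\eps$ are replaced by Gaussian noise with
the same covariance. The data are Lipschitz, the jump coefficient is bounded by a multiple
of the jump size, and the generator is affine in the martingale integrand, with a bounded
positive jump weight. No ellipticity or symmetry is assumed. We prove that the error is at
most $C\eps^{2/3}(\int_{|\zeta|\le\eps}\zeta^2\,d\nu)^{1/6}$ in the supremum norm. If
$\nu(|\zeta|>r)\asymp r^{-\alpha}$ as $r\to0$, with $0<\alpha<2$, this is
$C\eps^{1-\alpha/6}$, whereas the known general bound has order $\eps^{1-\alpha/3}$. For
every such $\nu$ we construct one problem in this class whose error is at least
$c\,\eps^{1-\alpha/6}$ for all small $\eps$. Its data are bounded if $\alpha\le3/2$; for
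$\alpha>3/2$ its drift is unbounded, with at most linear growth. In particular the order
$\eps$, which holds for the L\'evy process itself, fails for control problems.
\end{abstract}

\section{Introduction}

Dynamic programming turns a stochastic control problem into a Hamilton--Jacobi--Bellman
(HJB) equation for its value function. When the system has jumps, this equation is
integro-differential. Li and Peng \cite{LP} developed this theory for recursive costs,
which are defined by backward stochastic differential equations (BSDEs), with a Brownian
motion and a Poisson random measure as the noise.

For a L\'evy process with an exponential moment, Nualart and Schoutens \cite{NS1}
orthonormalized the compensated power-jump processes. They showed that the resulting
Teugels martingales have the predictable representation property. BSDEs driven by these
martingales were studied in \cite{NS2,BEE}, and control systems driven by them in
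\cite{MT}. The starting point of the present paper is the work of Lin, Meng and Tang
\cite{LMT} on the dynamic programming principle (DPP) and the HJB equation in this
framework. Their main concern is noise with infinitely many jumps.

It is then natural to ask how much the value function actually depends on the infinitely
many small jumps. The standard way to remove them, analysed by Asmussen and Rosi\'nski
\cite{AR}, is to replace the jumps of size at most $\eps$ by Gaussian noise with the same
covariance. The new system has finite jump activity. This substitution is the first step
of many numerical methods for nonlocal HJB equations \cite{JKL,CaJ,ChJ}, so its error
limits their accuracy. Write $W$ and $W^\eps$ for the value functions before and after
the substitution. To compare results, we call the L\'evy measure $\nu$ \emph{stable-like
of order} $\alpha\in(0,2)$ if, for some $c_1,c_2,r_0>0$,
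\begin{equation}\label{eq:alpha}
c_1r^{-\alpha}\le\nu(|\zeta|>r)\le c_2r^{-\alpha},\qquad 0<r\le r_0 .
\end{equation}
Tempered stable processes of index $\alpha$ are of this type. So are the normal inverse
Gaussian and Meixner processes, with $\alpha=1$.

For the L\'evy process itself, the substitution costs $O(\eps)$ in Wasserstein distance;
see Fournier \cite{Fo}. Much less is known for degenerate control problems with Lipschitz
data. Using Krylov's method of shaking the coefficients \cite{Kr1}, Jakobsen, Karlsen and
La Chioma \cite{JKL} obtained, for stationary equations, the bound
\begin{equation}\label{eq:JKL}
\|W-W^\eps\|_\infty\le C\Big(\int_{|\zeta|\le\eps}|\zeta|^3\,\nu(d\zeta)\Big)^{1/3}.
\end{equation}
Under \eqref{eq:alpha} it has order $\eps^{1-\alpha/3}$. For symmetric jumps the same
method gives $\eps^{1-\alpha/4}$; compare Chowdhury and Jakobsen \cite{ChJ}, who also
obtain better rates under weak nondegeneracy. The analogous exponents in Peng's central
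limit theorem are $1/6$ and $1/4$ \cite{HL,Kr2}. Faster rates have been derived from the
classical regularity of nondegenerate limit equations, by Abeille, Bouchard and Croissant
\cite{ABC} and by Song \cite{So}. To our knowledge, it was not known whether the loss with
respect to the order $\eps$ in the degenerate case is real or comes from the method.

We show that, in the exponent, exactly half of the loss in \eqref{eq:JKL} is real. Our
hypotheses are collected in Assumption~\ref{ass}: Lipschitz data, a jump coefficient
bounded by a multiple of the jump size, and a generator affine in the martingale
integrand with a bounded positive jump weight. There are three contributions.

First, without assuming \eqref{eq:alpha}, ellipticity or symmetry, we prove that
\[
\|W-W^\eps\|_\infty\le C\,\eps^{2/3}\Big(\int_{|\zeta|\le\eps}\zeta^2\,\nu(d\zeta)\Big)^{1/6}
\]
(Theorem~\ref{thm:upper}). Under \eqref{eq:alpha} this is $C\eps^{1-\alpha/6}$.

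Second, this exponent is optimal. For every $\nu$ satisfying \eqref{eq:alpha}, we
construct a single control problem in $\R^6$ with
$\|W-W^\eps\|_\infty\ge c\,\eps^{1-\alpha/6}$ for all small $\eps$
(Theorem~\ref{thm:lower}). Its data are bounded when $\alpha\le3/2$. When $\alpha>3/2$ its
drift is Lipschitz but unbounded, and with bounded data we obtain the smaller lower bound
$c\,\eps^{\alpha/2}$. Thus the order $\eps$ fails for every $\alpha\in(0,2)$, even with
bounded data. For normal inverse Gaussian noise, for instance, the exact worst-case rate
is $\eps^{5/6}$. The examples use Teugels martingales of all orders in the state equation,
as in \cite{MT}, and their jumps are not symmetric.

Third, the moment of order three in \eqref{eq:JKL} can be replaced by the moment of any
order $p\in[2,6)$, and of no order $p>6$ (Corollary~\ref{cor:p} and Remark~\ref{rmk:p}).

The upper bound starts from Krylov's idea of mollifying a subsolution \cite{Kr1}, applied
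to a sup-convolution \cite{LL}. Its third derivatives are then estimated on average along
nearly optimal trajectories. This is in the spirit of the nonlinear adjoint method of
Evans \cite{Ev}; the decisive estimate comes from a convex trace function of the Hessian.
The lower bound uses the transience of three-dimensional Brownian motion to force the
controller to follow a rapidly oscillating feedback, although the coefficients are
uniformly Lipschitz in the state.

Section~2 introduces the noise and two analytic lemmas. Section~3 formulates the control
problem and reduces it to a nonrecursive one. The upper bound is proved in Section~4 and
the lower bound in Section~5.

\section{Notations and Preliminaries}

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $|\cdot|$ for Euclidean
norms. Spatial derivatives are denoted by $D$, and $\partial_j=j\cdot D$ for $j\in\R^n$.

\subsection{Teugels martingales and their Gaussian substitutes}

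Let $L$ be a real L\'evy process with Gaussian part $\sigma B$, L\'evy measure $\nu$ on
$\R_0=\R\setminus\{0\}$, and compensated jump measure $\tilde N$. Throughout the paper,
$\int_{|\zeta|>1}e^{c|\zeta|}\nu(d\zeta)<\infty$ for some $c>0$. Put
\[
\mu(d\zeta)=\sigma^2\delta_0(d\zeta)+\zeta^2\nu(d\zeta),\qquad
M(ds,d\zeta)=\sigma\,dB_s\,\delta_0(d\zeta)+\zeta\,\tilde N(ds,d\zeta).
\]
Then $M$ is an orthogonal martingale measure with intensity $ds\,\mu(d\zeta)$. The
orthonormal polynomials $(q_k)_{k\ge0}$ of $\mu$ form a basis of $L^2(\mu)$, and the
Teugels martingales are $H^{(k)}_t=\int_0^t\!\int q_{k-1}\,dM$. If $\mu$ has finite
support, all sums over $k$ are finite.

Let $\Gamma$ be an independent Gaussian white noise with intensity $ds\,\mu(d\zeta)$. For
a Borel set $A\subset\R_0$, define
\[
M^A=\one_{\R\setminus A}\,M+\one_A\,\Gamma,\qquad
H^{A,(k)}_t=\int_0^t\!\!\int q_{k-1}(\zeta)\,M^A(ds,d\zeta).
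\]
Thus the jumps with size in $A$ are replaced by Gaussian noise, and still
$\langle H^{A,(k)},H^{A,(l)}\rangle_t=\delta_{kl}t$. Every square-integrable martingale in
the augmented filtration of $M^A$ is, up to a constant, an integral with respect to $M^A$.
This is the representation theorem for independent Brownian and Poisson noises. Expanding
the integrand in $(q_k)$ shows that the family $(H^{A,(k)})_k$ has the predictable
representation property.

\subsection{Two analytic lemmas}

Let $\omega(e)=c_n(1+|e|)^{-n-3}$ be normalized to be a probability density on $\R^n$. It
has a finite second moment and satisfies $\omega*\omega\le C\omega$. For $\delta>0$ put
\[
\omega_\delta(e)=\delta^{-n}\omega(e/\delta),\qquad
\|\psi\|_{q,\delta}=\Big(\int|\psi(e)|^q\,\omega_\delta(e)\,de\Big)^{1/q}.
\]
Let $\mathcal B_\delta$ be the space of bounded functions on $\R^n$ whose Fourier
transform is supported in $\{|\xi|\le1/\delta\}$. The first lemma is a weighted form of
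Bernstein's inequality.

\begin{lem}\label{lem:band}
There is $C=C(n)$ with the following properties. Let $\psi\in\mathcal B_\delta$ and
$q\in\{1,2\}$.
\begin{itemize}
\item[(i)] $\|D^k\psi\|_{q,\delta}\le C\delta^{-k}\|\psi\|_{q,\delta}$ for $k=1,2$.
\item[(ii)] Let $|j|\le\delta$ and $\theta\in[0,1]$. Let $\nabla_j\psi$ denote either
$\partial_j\psi$ or $\psi(\cdot+j)-\psi$. Then
\[
\|(\partial_j\psi)(\cdot+\theta j)\|_{q,\delta}\le C\|\nabla_j\psi\|_{q,\delta}.
\]
\end{itemize}
\end{lem}

\begin{proof}
By scaling, take $\delta=1$. Let $\chi$ be smooth, equal to $1$ near $\{|\xi|\le1\}$ and
supported in $\{|\xi|\le2\}$. In each inequality, the function on the left is obtained
from the function on the right by one of the Fourier multipliers
\[
(i\xi)^{\otimes k}\chi(\xi),\qquad e^{i\theta j\cdot\xi}\chi(\xi),\qquad
e^{i\theta j\cdot\xi}\,\frac{i\,j\cdot\xi}{e^{ij\cdot\xi}-1}\,\chi(\xi).
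\]
On the support of $\chi$ we have $|j\cdot\xi|\le2<2\pi$. Hence these multipliers form a
bounded subset of $C_c^\infty$, and their kernels are bounded by $C\omega$. By Jensen's
inequality,
$\int(\omega*|h|)^q\omega\le\int|h|^q(\omega*\omega)\le C\int|h|^q\omega$ for every
bounded $h$. Both assertions follow.
\end{proof}

The second lemma provides a convex Lipschitz function on $\mathbb S^n$ that is strongly
curved in the directions where its argument is small.

\begin{lem}\label{lem:trace}
For every $\kappa>0$ there is a smooth convex function $\Psi_\kappa:\mathbb S^n\to\R$ with
$\Psi_\kappa(0)=0$ and $|\Psi_\kappa'|\le\pi\sqrt n/2$, such that for all
$Q,\Delta\in\mathbb S^n$ and $j\in\R^n$,
\begin{equation}\label{eq:trace}
(j^\top\Delta j)^2\le\kappa^{-1}|j|^2\big(\kappa^2|j|^2+|Qj|^2\big)\,
\Psi_\kappa''(Q)[\Delta,\Delta].
\end{equation}
\end{lem}

\begin{proof}
Let $h(0)=0$, $h'(\lambda)=\arctan(\lambda/\kappa)$ and
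$\Psi_\kappa(Q)=\operatorname{tr}h(Q)$. The gradient of $\Psi_\kappa$ is $h'(Q)$, which
gives the bound on $\Psi_\kappa'$. Work in an orthonormal eigenbasis of $Q$, with
eigenvalues $\lambda_k$, and put $w_k=(\kappa^2+\lambda_k^2)^{1/2}$. The Daleckii--Krein
formula \cite[Theorem V.3.3]{Bh} gives the equality in
\[
\Psi_\kappa''(Q)[\Delta,\Delta]
=\sum_{k,l}\frac{h'(\lambda_k)-h'(\lambda_l)}{\lambda_k-\lambda_l}\,\Delta_{kl}^2
\ \ge\ \kappa\sum_{k,l}\frac{\Delta_{kl}^2}{w_kw_l},
\]
where the quotient means $h''(\lambda_k)$ if $\lambda_k=\lambda_l$. The inequality holds
because $h'$ is increasing and
$\sin(h'(\lambda_k)-h'(\lambda_l))=\kappa(\lambda_k-\lambda_l)/(w_kw_l)$. By the
Cauchy--Schwarz inequality,
\[
(j^\top\Delta j)^2\le\Big(\sum_{k,l}\frac{\Delta_{kl}^2}{w_kw_l}\Big)
\Big(\sum_kw_kj_k^2\Big)^2,\qquad
\Big(\sum_kw_kj_k^2\Big)^2\le|j|^2\big(\kappa^2|j|^2+|Qj|^2\big).
\]
This proves \eqref{eq:trace}.
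\end{proof}

\section{The Control Problem and the DPP}

\subsection{Problem formulation and well-posedness}

Let $U$ be a compact subset of a Euclidean space and fix $A\subset\R_0$. A control on
$[t,T]$ is a $U$-valued process, predictable for the augmented filtration generated by
$M^A$ after time $t$. Consider the system
\begin{equation}\label{eq:FBSDE}
\left\{
\begin{aligned}
dX_s&=b(s,X_s,u_s)\,ds+\sum_{k\ge1}F_k(s,X_{s-},u_s)\,dH^{A,(k)}_s,\\
-dY_s&=\Big[f(s,X_s,Y_s,u_s)+\sum_{k\ge1}\gamma_k(s,u_s)Z^{(k)}_s\Big]ds
-\sum_{k\ge1}Z^{(k)}_s\,dH^{A,(k)}_s,\\
X_t&=x\in\R^n,\qquad Y_T=\phi(X_T).
\end{aligned}\right.
\end{equation}
We encode the square-summable sequences $(F_k)$ and $(\gamma_k)$ by
\[
G(s,x,u)=\sum_kF_k(s,x,u)\,q_{k-1}\in L^2(\mu;\R^n),\qquad
g(s,u)=\sum_k\gamma_k(s,u)\,q_{k-1}\in L^2(\mu).
\]
A jump of $L$ of size $\zeta\notin A$ moves the state by $\zeta\,G(s,X_{s-},u_s)(\zeta)$.

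\begin{ass}\label{ass}
The maps $b,G,f,g,\phi$ are deterministic and continuous, $G$ and $g$ being
$L^2(\mu)$-valued. There is $K\ge1$ such that, for all values of the arguments:
\begin{itemize}
\item[(i)] $b$, $G$ and $\phi$ are $K$-Lipschitz in $x$, and
$|f(s,x,y,u)-f(s,x',y',u)|\le K(|x-x'|+|y-y'|)$;
\item[(ii)] $|G(s,x,u)(\zeta)|\le K$ for $\mu$-a.e.\ $\zeta$;
\item[(iii)] $|g(s,u)(\zeta)|\le K$ and $0<1+\zeta g(s,u)(\zeta)\le K$ for $\mu$-a.e.\
$\zeta$.
\end{itemize}
\end{ass}

By the usual contraction argument \cite{NS2,BEE}, system \eqref{eq:FBSDE} has a unique
square-integrable solution, and $Y_t$ is deterministic. We define
\[
W^A(t,x)=\inf_uY_t,\qquad W=W^{\emptyset},\qquad W^\eps=W^{\{0<|\zeta|\le\eps\}}.
\]
In Sections 3 and 4, $C$ denotes constants that depend only on $n$, $K$, $T$ and an upper
bound for $\mu(\R)$.

\begin{rmk}
The state equation $dX=F\,dL$ of \cite{LMT} is the case where $G=F$ does not depend on
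$\zeta$ and $b=\E[L_1]F$. It is covered when $F$ is bounded. The positivity in (iii) is the
comparison condition $\sum_k\gamma_k\Delta H^{(k)}>-1$ used there.
\end{rmk}

\subsection{Reduction to a nonrecursive problem}

\emph{Truncation.} For the upper bounds it is enough to treat bounded, uniformly
continuous data. Indeed, replace the arguments $x$ and $y$ of the data by their
projections onto the balls of radius $R$. This preserves Assumption~\ref{ass} with the
same $K$. For fixed $(t,x)$, the moment $\E\sup_s|X_s|^4$ and the ratio $|Y_s|/(1+|X_s|)$
are bounded uniformly in the control. The $L^2$ stability estimates for \eqref{eq:FBSDE}
therefore show that the truncated value functions converge pointwise as $R\to\infty$.
Since $C$ does not depend on $R$, we assume until the end of Section~4 that the data are
bounded and uniformly continuous.

\emph{Change of measure.} For a control $u$, let $\P^u$ have as its density the stochastic
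exponential of $\int_t^\cdot\!\int g(s,u_s)\,dM^A$. By (iii), this exponential is a
positive square-integrable martingale. By Girsanov's theorem,
$Y+\int_t^\cdot f(s,X_s,Y_s,u_s)\,ds$ is a $\P^u$-martingale. Moreover,
$\tilde M^A=M^A-g\,\mu(d\zeta)\,ds$ is a $\P^u$-martingale measure with intensity at most
$K\,ds\,\mu(d\zeta)$, and
\[
dX_s=\tilde b\,ds+\int G\,\tilde M^A(ds,d\zeta),\qquad \tilde b=b+\int Gg\,d\mu .
\]
For $a=(s,x_0,u)$ write $\tilde b_a,G_a,g_a$ for the coefficients frozen at $a$, and put
$j_a(\zeta)=\zeta G_a(\zeta)$. The frozen generator is
\begin{equation}\label{eq:gen}
\cL^A_a\psi=\tilde b_a\cdot D\psi+\frac12\int_{A\cup\{0\}}G_a^\top D^2\psi\,G_a\,d\mu
+\int_{\R_0\setminus A}\big[\psi(\cdot+j_a)-\psi-\partial_{j_a}\psi\big](1+\zeta g_a)\,d\nu .
\end{equation}
It commutes with translations. The HJB equation associated with the problem is
\[
\partial_tW^A+\inf_{u\in U}\big\{\cL^A_{(t,x,u)}W^A+f(t,x,W^A,u)\big\}=0,\qquad
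W^A(T,\cdot)=\phi ,
\]
but we shall use only the DPP.

Let $\ell(s,x,u)$ be bounded, uniformly continuous and $C$-Lipschitz in $x$. Set
\[
V^A_\ell(t,x)=\inf_uJ_\ell(u),\qquad
J_\ell(u)=\E^u\Big[\phi(X_T)+\int_t^T\ell(s,X_s,u_s)\,ds\Big].
\]
This is $W^A$ in the special case $f=\ell$. We recall the standard regularity estimates
and the DPP.

\begin{lem}\label{lem:dpp}
The functions $W^A$ and $V^A_\ell$ are bounded, uniformly continuous and $C$-Lipschitz in
$x$. For every initial point $(t,x)$ and every control $u$, the process
$V^A_\ell(s,X_s)+\int_t^s\ell(r,X_r,u_r)\,dr$ is a $\P^u$-submartingale.
\end{lem}

See \cite{LP}, and \cite[Section 3]{LMT} for the Teugels formulation. The proofs use only
the $L^2$ estimates, the independence of increments and the comparison theorem, which here
follows from the positivity of the density. They therefore apply to every $M^A$.

\begin{lem}\label{lem:freeze}
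If $\ell(s,x,u)=f(s,x,W^A(s,x),u)$, then $W^A=V^A_\ell$.
\end{lem}

\begin{proof}
Write $V=V^A_\ell$ and $m(s)=\sup_x|V-W^A|(s,x)$. For a control $u$, let $I$ be the
increasing process in the Doob--Meyer decomposition of the submartingale in
Lemma~\ref{lem:dpp}. Then $\E^uI_T=J_\ell(u)-V(t,x)$, whose infimum over $u$ is $0$. Put
$\Delta_s=Y_s-V(s,X_s)$, so that $\Delta_T=0$. We can write
\[
f(s,X_s,Y_s,u_s)-\ell(s,X_s,u_s)=c_s\Delta_s+r_s,\qquad |c_s|\le K,\quad|r_s|\le Km(s).
\]
Integration by parts gives
$\Delta_t=\E^u\int_t^Te^{\int_t^sc}\,(dI_s+r_s\,ds)$. Taking the infimum over $u$, we get
$m(t)\le Ke^{KT}\int_t^Tm(s)\,ds$. Hence $m=0$.
\end{proof}

\section{The Upper Bound}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold. Let $A\subset A'\subset\R_0$ be Borel sets, and put
$S=A'\setminus A$ and $v=\mu(S)$. Then
\begin{equation}\label{eq:crude}
\|W^A-W^{A'}\|_\infty\le Cv^{1/2}.
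\end{equation}
If moreover $S\subset[-\eps,\eps]$, then
\begin{equation}\label{eq:main}
\|W^A-W^{A'}\|_\infty\le C\,\eps^{2/3}v^{1/6}.
\end{equation}
In particular, under \eqref{eq:alpha}, $\|W-W^\eps\|_\infty=O(\eps^{1-\alpha/6})$ as
$\eps\to0$.
\end{thm}

We may assume $v>0$. Until the end of the proof, $\ell(s,x,u)=f(s,x,W^A(s,x),u)$, the pair
$(A_0,A_1)$ is either $(A,A')$ or $(A',A)$, and $V_i=V_\ell^{A_i}$. We bound $V_0-V_1$
from above. The first step is a band-limited subsolution close to $V_0$.

\begin{lem}\label{lem:sub}
Let $\delta>0$. For every sufficiently small $\tau>0$ there is a function $w$ on
$[0,T-\tau]\times\R^n$ with the following properties. The functions $w$ and $\partial_tw$
and all their spatial derivatives are bounded and continuous, and belong to
$\mathcal B_\delta$ for each $t$. Moreover,
\[
|w-V_0|\le C\delta,\qquad|Dw|\le C,\qquad|D^2w|\le C/\delta,
\]
and for all $a=(t,x_0,u)$ with $t\le T-\tau$ and all $e\in\R^n$,
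\begin{equation}\label{eq:sub}
(\partial_t+\cL^{A_0}_a)w(t,x_0+e)+\ell(a)\ge-C\big(\delta+|e|^2/\delta\big).
\end{equation}
\end{lem}

\begin{proof}
Fix $a=(t,x_0,u)$ and $x,y\in\R^n$, and use the constant control $u$. The measure $\P^u$
does not depend on $x$ or $y$. Let $X$ be the state started at $(t,y)$, and put
\[
I_s=\int_t^s\tilde b(r,x_0,u)\,dr+\int_t^s\!\!\int G(r,x_0,u)\,d\tilde M^{A_0},\qquad
\Delta_s=x+I_s-X_s .
\]
By It\^o's formula and the Lipschitz conditions,
\[
\frac d{ds}\E^u|\Delta_s|^2\le C_0\,\E^u\big(|\Delta_s|^2+|x+I_s-x_0|^2\big),
\]
where $C_0$ is a constant of the same kind as $C$. Also,
\[
\ell(s,X_s,u)\le\ell(s,x_0,u)+C\delta+\frac2\delta\big(|\Delta_s|^2+|x+I_s-x_0|^2\big).
\]
Set $k(t)=e^{(C_0+2)(T-t)}$ and
\[
\tilde V(t,x)=\max_y\big\{V_0(t,y)-k(t)|x-y|^2/\delta\big\}.
\]
This function is bounded, uniformly continuous and $C$-Lipschitz in $x$, and
$0\le\tilde V-V_0\le C\delta$. Now let $y$ be a maximizer at $(t,x)$. Apply
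Lemma~\ref{lem:dpp} on $[t,t+\tau]$, together with the two estimates above and the
inequality $V_0(s,X_s)\le\tilde V(s,x+I_s)+k(s)|\Delta_s|^2/\delta$ at $s=t+\tau$. We
obtain
\begin{equation}\label{eq:frozen}
\tilde V(t,x)\le\E^u\Big[\tilde V(t+\tau,x+I_{t+\tau})
+\int_t^{t+\tau}\Big(\ell(s,x_0,u)+C\delta+\frac C\delta|x+I_s-x_0|^2\Big)ds\Big].
\end{equation}

Choose a Schwartz probability density $\rho\in\mathcal B_1$, for example the normalized
square of a nonzero real Schwartz function in $\mathcal B_2$. Let $\bar w$ be the spatial
convolution of $\tilde V$ with $\delta^{-n}\rho(\cdot/\delta)$, and put
$w(t,x)=\tau^{-1}\int_t^{t+\tau}\bar w(s,x)\,ds$. For small $\tau$, all assertions other
than \eqref{eq:sub} are immediate. Convolve \eqref{eq:frozen} in $x$, apply It\^o's
formula to $\bar w(t+\tau,x+I_s)$, and divide by $\tau$. This gives
\[
0\le\partial_tw(t,x)+\cL^{A_0}_a\bar w(t+\tau,x)+\ell(a)+C\delta+C|x-x_0|^2/\delta+o(1).
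\]
Here $o(1)\to0$ as $\tau\to0$, uniformly in $(a,x)$, because the data are bounded and
uniformly continuous. In addition, $\bar w(t+\tau,\cdot)-w(t,\cdot)\to0$ in $C_b^2$,
uniformly in $t$. So \eqref{eq:sub} holds for small $\tau$.
\end{proof}

Fix $(t,x)$ with $t<T$ and $V_0(t,x)\ge V_1(t,x)$. In the problem driven by $M^{A_1}$,
choose a control $u$ with $J_\ell(u)\le V_1(t,x)+\delta$. Let $X$ be its state and
$a_s=(s,X_s,u_s)$. Define the following random functions of $e\in\R^n$:
\begin{align*}
d_s(e)&=(\partial_t+\cL^{A_1}_{a_s})w(s,X_s+e)+\ell(a_s),&
P_s(e)&=Dw(s,X_s+e),\\
r_s(e)&=(\cL^{A_1}_{a_s}-\cL^{A_0}_{a_s})w(s,X_s+e),&
Q_s(e)&=D^2w(s,X_s+e).
\end{align*}
The operators are frozen at $a_s$, so all four functions belong to $\mathcal B_\delta$.
Put
\[
\av{\psi}=\E^u\int_t^{T-\tau}\!\!\int_{\R^n}\psi_s(e)\,\omega_\delta(e)\,de\,ds,\qquad
\cE=\av{|r|},\qquad\Theta=1+\cE/\delta .
\]

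\begin{lem}\label{lem:slack}
For sufficiently small $\tau$,
\[
\cE\le Cv/\delta,\qquad V_0(t,x)-V_1(t,x)+\av{|d|}\le C\delta\,\Theta .
\]
\end{lem}

\begin{proof}
By \eqref{eq:gen} and Assumption~\ref{ass}, $|r|\le Cv\sup|D^2w|$. This gives the first
bound. Next apply It\^o's formula to $w(s,X_s+e)$ and integrate against $\omega_\delta$.
Since $|w(s,z+e)-V_0(s,z)|\le C(\delta+|e|)$ and $V_0(T,\cdot)=\phi$, we get, for small
$\tau$,
\[
\big|\av{d}-J_\ell(u)+V_0(t,x)\big|\le C\delta .
\]
Hence $V_0(t,x)-V_1(t,x)+\av{d}\le C\delta$. By \eqref{eq:sub},
$d_s^-(e)\le C(\delta+|e|^2/\delta)+|r_s(e)|$, so $\av{d^-}\le C\delta+\cE$. The second
bound follows from $|d|=d+2d^-$.
\end{proof}

The next lemma is the main estimate. It bounds the consistency error $\cE$ in terms of
itself.

\begin{lem}\label{lem:key}
If $S\subset[-\eps,\eps]$ and $K\eps\le\min\{\delta,1/2\}$, then
\[
\cE\le C\big(\eps\,v^{1/4}\delta^{-1/2}+\eps\,v^{1/2}\big)\,\Theta .
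\]
\end{lem}

\begin{proof}
For $\zeta\in S$ write $j=j_{a_s}(\zeta)$ and $g=g_{a_s}(\zeta)$. Then
\[
|j|\le K\eps\le\delta,\qquad|\zeta g|\le K\eps\le\tfrac12,\qquad\int_S|j|^2d\nu\le K^2v .
\]
If $A_1=A'$, the noise of $X$ is Gaussian on $S$, and we put $\nabla_j=\partial_j$. If
$A_1=A$, it has jumps on $S$, and we put $\nabla_j\psi=\psi(\cdot+j)-\psi$.

\medskip\noindent\emph{Step 1: convex functions of the derivatives.}
Let $R$ be $P$, with $k=1$, or $Q$, with $k=2$. Let $\Psi$ be smooth and convex, and
define
\[
B_\Psi=\int_0^1(1-\theta)\,\Psi''(R^\theta)[\nabla_jR,\nabla_jR]\,d\theta .
\]
Here $R^\theta=R$ in the Gaussian case, and $R^\theta=(1-\theta)R+\theta R(\cdot+j)$ in the
jump case. Since $\cL^{A_1}_{a_s}$ commutes with differentiation, the semimartingale
$R_s(e)$ has drift $D^kd_s(e)$ for each fixed $e$. By It\^o's formula, the drift of
$\Psi(R_s(e))$ is $\Psi'(R)\cdot D^kd$ plus an integral over $\zeta$ of second-order
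terms. These terms are nonnegative by convexity. As $1+\zeta g\ge1/2$ on $S$, the part
coming from $S$ is at least $\frac12\int_SB_\Psi\,d\nu$. Therefore
\[
\frac12\av{\int_SB_\Psi\,d\nu}\le2\sup|\Psi(R)|+\sup|\Psi'(R)|\,\av{|D^kd|}.
\]
By Lemmas \ref{lem:band}(i) and \ref{lem:slack}, $\av{|D^kd|}\le C\delta^{1-k}\Theta$.
Take first $R=P$ and $\Psi=|\cdot|^2$, and then $R=Q$ and $\Psi=\Psi_\kappa$. Since
$|P|\le C$ and $|Q|\le C/\delta$, we find
\begin{equation}\label{eq:energy}
\av{\int_S|\nabla_jP|^2d\nu}\le C\Theta,\qquad
\av{\int_SB_{\Psi_\kappa}\,d\nu}\le\frac{C\Theta}\delta .
\end{equation}
The constants do not depend on $\kappa$. We choose $\kappa=v^{-1/2}$.

\medskip\noindent\emph{Step 2: third derivatives in the direction of the jumps.}
Put
\[
m^2=\kappa^2|j|^2+|Qj|^2+|Q(\cdot+j)j|^2,\qquad m\ge0 .
\]
Since $Qj=\partial_jP$, Lemma~\ref{lem:band}(ii) and \eqref{eq:energy} give
\begin{equation}\label{eq:m}
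\av{\int_Sm^2d\nu}\le C\kappa^2v+C\Theta\le C\Theta .
\end{equation}
In both cases, $\kappa^2|j|^2+|Q^\theta j|^2\le m^2$. So \eqref{eq:trace} yields
\[
|j^\top(\nabla_jQ)j|\le|j|\,m\,(2B_{\Psi_\kappa}/\kappa)^{1/2}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:energy} and \eqref{eq:m},
\begin{equation}\label{eq:third}
\av{\int_S|j^\top(\nabla_jQ)j|\,d\nu}\le C\eps\,\kappa^{-1/2}\,\Theta^{1/2}(\Theta/\delta)^{1/2}
=C\eps\,v^{1/4}\delta^{-1/2}\Theta .
\end{equation}

\medskip\noindent\emph{Step 3: the consistency error.}
Let $\psi=j^\top Qj\in\mathcal B_\delta$. By \eqref{eq:gen} and Taylor's formula,
\[
r=\pm\frac12\int_S\Big[(1+\zeta g)\int_0^1(1-\theta)^2(\partial_j\psi)(\cdot+\theta j)\,d\theta
+\zeta g\,\psi\Big]d\nu .
\]
We have $\nabla_j\psi=j^\top(\nabla_jQ)j$. By Lemma~\ref{lem:band}(ii) and
\eqref{eq:third}, the first term contributes at most $C\eps v^{1/4}\delta^{-1/2}\Theta$ to
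$\cE$. For the second term, $|\zeta g\psi|\le K\eps|j|m$. By the Cauchy--Schwarz
inequality and \eqref{eq:m}, it contributes at most $C\eps v^{1/2}\Theta^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:slack} with $\delta=v^{1/2}$ gives $V_0-V_1\le Cv^{1/2}$.

Now let $S\subset[-\eps,\eps]$. If $v\le\eps^2$ or $K\eps>1/2$, then
$v^{1/2}\le C\eps^{2/3}v^{1/6}$, and the previous bound suffices. Otherwise take
$\delta=\Lambda\eps^{2/3}v^{1/6}$ with $\Lambda\ge K$, so that $\delta\ge K\eps$.
Lemma~\ref{lem:key} gives
\[
\cE\le C\big(\Lambda^{-3/2}+\Lambda^{-1}(\eps v)^{1/3}\big)(\delta+\cE).
\]
Since $\eps v\le\mu(\R)$, we can fix $\Lambda$, depending only on the same parameters as
$C$, so that the right side is at most $(\delta+\cE)/2$. As $\cE$ is finite, it follows
that $\cE\le\delta$. By Lemma~\ref{lem:slack}, $V_0-V_1\le C\eps^{2/3}v^{1/6}$.

Both orders of $(A_0,A_1)$ are allowed. So $\|V_\ell^A-V_\ell^{A'}\|_\infty$ satisfies
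the bounds \eqref{eq:crude} and \eqref{eq:main}. By Lemma~\ref{lem:freeze}, applied to $A$
and to $A'$,
\[
\sup_x|W^A-W^{A'}|(t,x)\le\|V_\ell^A-V_\ell^{A'}\|_\infty
+K\int_t^T\sup_x|W^A-W^{A'}|(s,x)\,ds .
\]
Gronwall's lemma proves \eqref{eq:crude} and \eqref{eq:main}. Finally, \eqref{eq:alpha}
implies $\int_{|\zeta|\le\eps}\zeta^2d\nu=O(\eps^{2-\alpha})$, which gives the last
assertion.
\end{proof}

\begin{cor}\label{cor:p}
Under Assumption~\ref{ass}, for $2\le p<6$ and every Borel set $A\subset\R_0$,
\[
\|W-W^A\|_\infty\le\frac C{6-p}\Big(\int_A|\zeta|^p\,\nu(d\zeta)\Big)^{1/p}.
\]
\end{cor}

\begin{proof}
Let $m=(\int_A|\zeta|^pd\nu)^{1/p}$, which we may assume positive. Put
$S_0=A\cap\{|\zeta|>m\}$, and $S_k=A\cap\{2^{-k}m<|\zeta|\le2^{1-k}m\}$ for $k\ge1$. Then
$\mu(S_k)\le2^{k(p-2)}m^2$ for all $k\ge0$. Replace the jumps in these sets one set at a
time. By \eqref{eq:crude}, the set $S_0$ costs at most $Cm$. By \eqref{eq:main}, the set
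$S_k$ costs at most $Cm\,2^{-k(6-p)/6}$. The cost of the remaining set
$A\cap\{|\zeta|\le2^{-k}m\}$ tends to $0$ by \eqref{eq:crude}. Summing the geometric series
gives the result.
\end{proof}

\section{The Optimality of the Exponent}

\begin{thm}\label{thm:lower}
Let $\nu$ satisfy \eqref{eq:alpha} with $0<\alpha<2$. Take $T=1$, $n=6$, $U=[-14,14]$,
$f=0$ and $g=0$.
\begin{itemize}
\item[(i)] There are time-independent $b,G,\phi$ satisfying Assumption~\ref{ass}, and
$c>0$, such that for all sufficiently small $\eps$,
\[
\sup_x\,(W^\eps-W)(0,x)\ge c\,\eps^{1-\alpha/6}.
\]
The function $\phi$ is bounded. If $\alpha\le3/2$, then $b$ is bounded as well.
\item[(ii)] If $\alpha>3/2$, there are such data with $b$ and $\phi$ bounded for which
$\sup_x(W^\eps-W)(0,x)\ge c\,\eps^{\alpha/2}$ for all sufficiently small $\eps$.
\end{itemize}
\end{thm}

We first treat a model at one scale. It has a jump size $\eta$ and a wavelength $\lambda$,
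with
\begin{equation}\label{eq:param}
0<\eta\le\lambda^3,\qquad\lambda\le\lambda_0,
\end{equation}
where $\lambda_0\le1$ is a small absolute constant. All constants in the model are
absolute. Put
\[
\sa(\theta)=2+\cos\theta,\qquad\sfc(\theta)=2+\sin\theta,\qquad
\varphi_0(x)=x^2-\lambda^2\sin(x/\lambda),
\]
so that $\varphi_0''(x)=\sfc(x/\lambda)$. Define
\[
\varsigma(x)=\sa(x/\lambda),\qquad
\beta(x)=-\frac1{2\lambda}\Big(\frac{\sa^2\sfc'}{\sfc}\Big)(x/\lambda).
\]
The drift $\beta$ is chosen so that
\begin{equation}\label{eq:cancel}
\beta\varphi_0''+\tfrac12\varsigma^2\varphi_0'''=0 .
\end{equation}
Let $\varphi$ be obtained from $\varphi_0$ by replacing $x^2$ with a fixed smooth,
compactly supported function that equals $x^2$ on $[-15,15]$. Then
\begin{equation}\label{eq:bounds}
|\varphi'|+|\varphi''|\le C,\qquad|\beta|+|\varphi'''|\le C/\lambda,\qquad
|\varphi''''|\le C/\lambda^2 .
\end{equation}
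Given square-integrable martingales $M^0,\dots,M^3$ and a predictable control with values
in $U$, the state $(x,y,z)\in\R\times\R\times\R^3$ starts at $0$ and solves
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
dx_s&=\beta(u_s)\,ds+\varsigma(u_s)\,dM^0_s,\\
dy_s&=\varphi'(u_s)\,dx_s+\tfrac12\varsigma(u_s)^2\varphi''(u_s)\,ds,\\
dz^i_s&=(|x_{s-}-u_s|\wedge1)\,dM^i_s,\qquad i=1,2,3 .
\end{aligned}\right.
\end{equation}
The coefficients oscillate rapidly in the control, but they are $1$-Lipschitz in the
state. Set $\Xi_s=\varphi(x_s)-y_s$.

The idea is as follows. Under the feedback $u=x$, the process $\Xi$ is the defect in the
Brownian It\^o formula for $\varphi(x)$. It vanishes for Brownian noise, and it grows at
rate about $\eta/\lambda$ for Poisson noise. A controller facing Brownian noise can make
$\Xi$ grow only by leaving this feedback. Because of \eqref{eq:cancel}, the drift so
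gained is quadratic in $x-u$. The same quadratic quantity is the clock of $z$, and $z$ is
unlikely to return to the origin once this clock has run. The next two lemmas make this
precise.

\begin{lem}\label{lem:gauss}
There is an absolute constant $C_*$ with the following property. Suppose that $M^0$ is a
Brownian motion and $(M^1,M^2,M^3)$ is a three-dimensional Brownian motion in the same
filtration; they need not be independent. Then, for every control and every
$0<h\le\lambda^2$,
\[
\P\big(\Xi_1>C_*h,\ |z_1|<h\big)\le\tfrac14 .
\]
\end{lem}

\begin{proof}
By It\^o's formula,
\[
d\Xi_s=\big(\varphi'(x_s)-\varphi'(u_s)\big)\varsigma(u_s)\,dM^0_s+R_{u_s}(x_s)\,ds,
\]
where
\[
R_u(x)=\beta(u)\big(\varphi'(x)-\varphi'(u)\big)
+\tfrac12\varsigma(u)^2\big(\varphi''(x)-\varphi''(u)\big).
\]
For $u\in U$ we have $R_u(u)=0$, and $R_u'(u)=0$ by \eqref{eq:cancel}. By
\eqref{eq:bounds}, $|R_u|+|R_u''|\le C/\lambda^2$. Hence there is an absolute constant
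$C_1$ such that, for all $x\in\R$ and $u\in U$,
\[
|R_u(x)|\le C_1\lambda^{-2}(|x-u|\wedge1)^2,\qquad
|\varphi'(x)-\varphi'(u)|\,\varsigma(u)\le C_1(|x-u|\wedge1).
\]

Let $\mathcal T_s=\int_0^s(|x_r-u_r|\wedge1)^2dr$. We have
$\langle z^i,z^k\rangle=\delta_{ik}\mathcal T$. By Knight's theorem
\cite[Chapter V]{RY}, $z_s=\mathsf B_{\mathcal T_s}$ for a three-dimensional Brownian
motion $\mathsf B$, possibly on an extended space. Brownian motion started at
$\xi\in\R^3$ ever hits the ball of radius $h$ about the origin with probability at most
$h/|\xi|$. Therefore
\[
\P(\mathcal T_1>64h^2,\ |z_1|<h)\le\P\Big(\inf_{s\ge64h^2}|\mathsf B_s|<h\Big)
\le\E\frac h{|\mathsf B_{64h^2}|}=\frac18\sqrt{\frac2\pi}\le\frac18 .
\]
On $\{\mathcal T_1\le64h^2\}$, the drift part of $\Xi_1$ is at most
$64C_1h^2/\lambda^2\le64C_1h$. The martingale part, stopped when $\mathcal T$ exceeds
$64h^2$, has variance at most $64C_1^2h^2$. It thus exceeds $24C_1h$ with probability at
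most $1/9$. The lemma follows with $C_*=88C_1$.
\end{proof}

\begin{lem}\label{lem:poisson}
There are absolute constants $c_*,\lambda_0>0$ with the following property. Suppose that
\eqref{eq:param} holds and that $M^0_s=\eta(\Pi_s-s/\eta^2)$, where $\Pi$ is a Poisson
process of rate $\eta^{-2}$. Then there is a control for which
\[
\P\big(\Xi_1\ge c_*\eta/\lambda,\ z_1=0\big)\ge\tfrac34 .
\]
\end{lem}

\begin{proof}
Let $\bar x$ solve $d\bar x=\beta(\bar x)\,ds+\varsigma(\bar x_-)\,dM^0$ with
$\bar x_0=0$. The coefficients are smooth and periodic. Let $u_s$ be the projection of
$\bar x_{s-}$ onto $U$. On the event $\Omega_0=\{\sup_{s\le1}|\bar x_s|\le14\}$ we have
$x=\bar x$, $z=0$ and $\Xi_1=\bar\Xi$, where
\[
\bar\Xi=\int_0^1\big[\varphi_0(\cdot+\eta\varsigma)-\varphi_0-\eta\varsigma\varphi_0'\big]
(\bar x_{s-})\,d\Pi_s-\frac12\int_0^1(\varsigma^2\varphi_0'')(\bar x_s)\,ds .
\]
By Taylor's formula, the generator of $\bar x$ satisfies
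\begin{equation}\label{eq:taylor}
\mathcal G\psi=\beta\psi'+\tfrac12\varsigma^2\psi''+O(\eta\|\psi'''\|_\infty).
\end{equation}

\medskip\noindent\emph{Step 1: the probability of $\Omega_0$.}
Take $\psi=\varphi_0'$, so that $|\psi(x)-2x|\le\lambda$. By \eqref{eq:cancel} and
\eqref{eq:taylor}, $\mathcal G\psi=O(\eta/\lambda^2)=O(\lambda)$. The martingale part $m$
of $\psi(\bar x)$ has jumps of size at most $9\eta$ at rate $\eta^{-2}$, so
$\E m_1^2\le81$. Moreover $2\bar x=m+O(\lambda)$. For small $\lambda_0$, the maximal
inequality gives
\[
\P(\Omega_0^c)\le\P\Big(\sup_{s\le1}|m_s|\ge27\Big)\le\tfrac19 .
\]

\medskip\noindent\emph{Step 2: averaging.}
Define $\bar c$ by
\[
\bar c\int_0^{2\pi}\frac{d\theta}{\sa^2\sfc}=\int_0^{2\pi}\frac{\sa\,\sfc'}{\sfc}\,d\theta
=\int_0^{2\pi}\frac{\cos^2\theta}{2+\sin\theta}\,d\theta .
\]
Then $\bar c>0$, and $(\sa^3\sfc'-\bar c)/(\sa^2\sfc)$ has mean zero. Integrating twice,
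we find a smooth periodic function $\chi$ with
\[
\tfrac12\sa^2\sfc\,(\chi'/\sfc)'=\sa^3\sfc'-\bar c .
\]
For $\psi(x)=\lambda^2\chi(x/\lambda)$, formula \eqref{eq:taylor} becomes
\[
\mathcal G\psi(x)=(\sa^3\sfc')(x/\lambda)-\bar c+O(\eta/\lambda).
\]
We have $\psi=O(\lambda^2)$, and the martingale part of $\psi(\bar x)$ is $O(\lambda)$ in
$L^2$. Hence
\begin{equation}\label{eq:average}
\Big\|\int_0^1(\sa^3\sfc')(\bar x_s/\lambda)\,ds-\bar c\Big\|_{L^2}\le C\lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the defect.}
In $\bar\Xi$, the integrand of $d\Pi$ is $O(\eta^2)$. Replacing $d\Pi$ by $\eta^{-2}ds$
therefore changes $\bar\Xi$ by $O(\eta)$ in $L^2$. After this replacement the second-order
Taylor terms cancel, and what remains is
\[
\frac\eta6\int_0^1(\varsigma^3\varphi_0''')(\bar x_s)\,ds+O(\eta^2/\lambda^2)
=\frac\eta{6\lambda}\int_0^1(\sa^3\sfc')(\bar x_s/\lambda)\,ds+O(\eta).
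\]
By \eqref{eq:average}, $\|(\lambda/\eta)\bar\Xi-\bar c/6\|_{L^2}\le C\lambda$. Take
$c_*=\bar c/12$. For small $\lambda_0$, Chebyshev's inequality gives
$\P(\bar\Xi<c_*\eta/\lambda)\le1/9$. Together with Step 1, this proves the lemma.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the terminal cost.}
Put $h=\min\{1,c_*/(C_*+1)\}\,\eta/\lambda$. By \eqref{eq:param}, $h\le\lambda^2$. Define
\[
\Phi(x,y,z)=-\min\big\{(h-|z|)^+,\ (\varphi(x)-y-C_*h)^+\big\}.
\]
Then $-h\le\Phi\le0$, and $\Phi$ is Lipschitz with an absolute constant. With Brownian
noise, the infimum of $\E\,\Phi(x_1,y_1,z_1)$ is at least $-h/4$, by
Lemma~\ref{lem:gauss}. With Poisson noise it is at most $-3h/4$, by
Lemma~\ref{lem:poisson}. The two values differ by at least $h/2$.

\medskip\noindent\emph{Step 2: one scale of the L\'evy process.}
From now on, constants may depend on $\nu$. Fix $R>1$ with $c_1R^\alpha\ge2c_2$. For small
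$r>0$, put
\[
S_i=\{R^{-i}r<|\zeta|\le R^{1-i}r\}\quad(i=1,2,3),\qquad
\eta=\nu(S_1)^{-1/2},\qquad\varrho=r^{1-\alpha/2}.
\]
By \eqref{eq:alpha}, $\nu(S_i)\asymp r^{-\alpha}$. Hence $\mu(S_i)\asymp\varrho^2$ and
$\varrho\eta\asymp r$. Consider the unit vectors of $L^2(\mu)$
\[
e_0=\frac\eta\zeta\,\one_{S_1},\qquad e_i=\mu(S_i)^{-1/2}\one_{S_i}\quad(i=1,2,3).
\]
They satisfy $\varrho|e_i|\le C$ for $i=0,\dots,3$. Let
$M^i=\int_0^\cdot\!\int e_i\,dM^A$. For $A=\emptyset$, the martingale $M^0$ is as in
Lemma~\ref{lem:poisson}. For $A\supset\{0<|\zeta|\le r\}$, the four martingales are as in
Lemma~\ref{lem:gauss}.

The process $X=\varrho\,(x,y,z)$ solves the state equation in \eqref{eq:FBSDE} on $\R^5$,
with
\begin{align*}
b_r(u)&=\varrho\,\big(\beta,\ \beta\varphi'+\tfrac12\varsigma^2\varphi'',\ 0,0,0\big)(u),\\
G_r(X,u)&=\Big(\varrho\,\varsigma(u)e_0,\ \varrho\,\varsigma(u)\varphi'(u)e_0,\
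(|X^1-\varrho u|\wedge\varrho)\,(e_1,e_2,e_3)\Big).
\end{align*}
Take the terminal cost $\phi_r=\varrho\,\Phi(\cdot/\varrho)$. Then
\[
|G_r|+|\phi_r|\le C,\qquad|b_r|\le C\varrho/\lambda .
\]
Both $\phi_r$ and the $L^2(\mu)$-valued map $G_r$ are $C$-Lipschitz in $X$, and $b_r$ does
not depend on $X$. By Step 1, the value of this problem at $(0,0)$ increases by at least
\begin{equation}\label{eq:gap}
\varrho h/2\ge c\,r/\lambda
\end{equation}
when the jumps of size at most $\eps$ are replaced, for any $\eps\ge r$.

For (i), choose $\lambda=\eta^{1/3}\asymp r^{\alpha/6}$. Then the gap \eqref{eq:gap} is at
least $c\,r^{1-\alpha/6}$, and $|b_r|\le Cr^{1-2\alpha/3}$. The last quantity stays
bounded if $\alpha\le3/2$. For (ii), choose $\lambda=\varrho$. Since $\alpha>3/2$, we have
$\eta\le\lambda^3$ for small $r$. The gap is then at least $c\,r^{\alpha/2}$, and
$|b_r|\le C$. In both cases \eqref{eq:param} holds for all small $r$.

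\medskip\noindent\emph{Step 3: one problem for all scales.}
Let $r_k=2^{-k}$ for $k\ge k_0$, with $k_0$ large. Choose tent functions $\chi_k$ on $\R$
with disjoint supports, of height $1$ and half-width $1+\sup|b_{r_k}|$, centred at points
$\xi_k$. Add a sixth state coordinate $\xi$ that does not move, and put
\[
(b,G,\phi)(X,\xi,u)=\sum_{k\ge k_0}\chi_k(\xi)\,(b_{r_k},G_{r_k},\phi_{r_k})(X,u).
\]
The sum is locally finite. By the choice of the widths and the bounds of Step 2, these data
satisfy Assumption~\ref{ass}. The function $\phi$ is bounded, and $b$ is bounded whenever
the $b_{r_k}$ are uniformly bounded. Started at $(0,\xi_k)\in\R^5\times\R$, this is the
problem of Step 2 with $r=r_k$. Given a small $\eps$, choose $k$ with
$r_k\le\eps<2r_k$. Then \eqref{eq:gap} gives both assertions.
\end{proof}

\begin{rmk}\label{rmk:p}
Under \eqref{eq:alpha},
$(\int_{|\zeta|\le\eps}|\zeta|^pd\nu)^{1/p}=O(\eps^{1-\alpha/p})$ for $p\ge2$. Hence
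Theorem~\ref{thm:lower}(i), with $\alpha\le3/2$, shows that the estimate of
Corollary~\ref{cor:p} fails for every $p>6$, whatever the constant, even for bounded data.
\end{rmk}

\begin{rmk}
The example does not depend on measuring the Lipschitz constant of $G$ in $L^2(\mu)$.
Suppose the state equation may also contain a three-dimensional Brownian motion, as is
usual for jump diffusions. Use it as $(M^1,M^2,M^3)$. The proof is unchanged, and the jump
coefficient $j=\zeta G$ then satisfies the pointwise conditions $|j|\le K|\zeta|$ and
$|j(x,u,\zeta)-j(x',u,\zeta)|\le K|\zeta||x-x'|$.
\end{rmk}

\section{Conclusion}

For the control systems of Assumption~\ref{ass} and stable-like L\'evy measures of order
$\alpha$, the exact worst-case order of the Gaussian approximation of small jumps is
$\eps^{1-\alpha/6}$ in the supremum norm. The critical moment of the L\'evy measure is the
sixth.

Three questions are not settled here. If $\alpha>3/2$ and the drift is required to be
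bounded, we only know that the optimal exponent lies between $1-\alpha/6$ and $\alpha/2$.
Our upper bound applies to symmetric jumps, and to the equation $dX=F\,dL$ with bounded
$F$, but we do not claim that it is optimal in these subclasses. Finally, we do not know
whether the estimate of Corollary~\ref{cor:p} holds with a finite constant at $p=6$.

\end{document}
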